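\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\al}{\underline{\alpha}}
\newcommand{\au}{\overline{\alpha}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Bounds on the defaultable bond position of an insurer]{Bounds on the defaultable bond position of an insurer with bounded risk aversion: excess-of-loss versus proportional reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
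\maketitle

\noindent\textbf{Abstract:} An insurer buys reinsurance and invests in a bank account, a stock with stochastic volatility and a defaultable bond. For exponential utility, excess-of-loss reinsurance and zero correlation, Yao and Yang (2017) placed the optimal bond position between two positive bounds. We study how far this extends when the interest rate and the default risk premium are constant and the Sharpe ratio is bounded. Under excess-of-loss reinsurance we prove sharp positive bounds for every utility whose absolute risk aversion lies between two positive constants, every correlation, and every factor-dependent default intensity bounded away from zero and infinity. Under proportional reinsurance even the sign can fail. For every default risk premium we construct a model, with small default intensity and small Sharpe ratio, in which the insurer shorts the bond although default is independent of all other risks. For constant intensity and any closed convex menu of treaties containing full reinsurance, we bound the size of a short position. The examples attain the order of this bound as the intensity tends to zero. A variant in which all claims are ceded after a fixed date shows that its constant $1/2$ is optimal.

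\section{Introduction}

Continuous-time portfolio choice begins with Merton (1971), and Browne (1995) brought it to the investment problem of an insurer. Explicit solutions for insurers usually rely on a special utility, most often the exponential one; see Badaoui and Fern\'andez (2013) for stochastic volatility and Hata, Sheu and Sun (2019) for complete factor models. For general utilities one asks for comparisons instead. In one period, an independent asset with a positive risk premium is held long (cf.\ Samuelson, 1967), and the demand for a single risky asset falls with risk aversion (Pratt, 1964). Borell (2007) and Xia (2011) obtained monotonicity results for portfolios in complete lognormal markets. In incomplete markets, Kramkov and S\^irbu (2006) showed that bounds on relative risk aversion pass to the value function. Beiglb\"ock, Muhle-Karbe and Temme (2012) showed that comparisons between optimal payoffs can be destroyed by a small amount of incompleteness.

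On the reinsurance side, Arrow (1963) proved that a deductible is optimal under the expected value principle. Asmussen, H{\o}jgaard and Taksar (2000) showed in a dynamic model that excess-of-loss treaties dominate proportional ones. These results compare the values of the two kinds of treaty. We shall see that the choice of treaty can also decide the sign of the demand for an unrelated asset.

On the default side, Bielecki and Jang (2006) solved a portfolio problem with a defaultable bond, and Bo, Wang and Yang (2010) let the intensity depend on a factor. Zhu et al.\ (2015) found the bond position in closed form for an insurer with exponential utility, proportional reinsurance and Heston volatility. Capponi and Larsson (2015) compared the losses at default of power investors in equilibrium. Ishikawa and Robertson (2020) treated exponential utility in general factor models with default. Our starting point is Yao and Yang (2017), who combine excess-of-loss reinsurance with a general volatility factor uncorrelated with the stock. In the proof of their Theorem 3.5, an ordered pair of lower and upper solutions gives
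\begin{equation}\label{YY}
\frac{1-\Delta}{\alpha}\le \zeta e^{r(T-t)}m^*_t\le\frac{\ln(1/\Delta)}{\alpha}.
\end{equation}
Here $m^*$ is the amount held in the bond before default, $\zeta$ is the loss rate, $1/\Delta$ is the default risk premium, and $\alpha$ is the constant absolute risk aversion. With exponential utility and constant intensity, the bond decision separates from the other decisions. For other utilities this separation is lost, and we know of no earlier bounds of this kind for general utilities in an incomplete insurance market.

In this paper the absolute risk aversion varies freely in an interval $[\al,\au]\subset(0,\infty)$. We keep a constant interest rate, a constant premium $1/\Delta>1$ and a bounded Sharpe ratio, and we prove the following.
\begin{itemize}
\item[(1)] Under excess-of-loss reinsurance, \eqref{YY} holds with $\au$ on the left and $\al$ on the right. The correlation is arbitrary, and the intensity may be any function of the factor bounded away from $0$ and $\infty$. Theorem \ref{XL} gives the sharp time-dependent form.
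\item[(2)] For constant intensity $h$ and any closed convex menu containing full reinsurance, the same bounds hold after an explicit widening (Theorem \ref{convex}). As $h\to0$, a short position has size $O(h/\al)$ and requires $\au/\al$ of order at least $1/h$.
\item[(3)] Under proportional reinsurance, short positions occur and attain both orders (Theorem \ref{short}). This holds for every nondegenerate claim law on finitely many integers, under an explicit upper bound on $1/\Delta$, when the intensity and the Sharpe ratio are small. Every $\Delta\in(0,1)$ is covered by some claim law and loading.
\item[(4)] The constant in the lower bound of (2) cannot be improved over the class of convex menus (Theorem \ref{half}).
\end{itemize}
The proofs of (1) and (2) compare the insurer with a copy of itself whose bond has just defaulted. In (1), wealth is then transferred between the two copies. This step is related to the coupling of Hobson (1998) and to the exchange arguments of Quah (2007).

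Section 2 describes the model. Section 3 proves existence of the optimal strategy, derives the bounds, constructs the examples and gives some numerical values. Two auxiliary lemmas are proved in the Appendix.

\section{The model}

\subsection{Dynamics of reserve process}

Claims arrive at the jump times $T_1<T_2<\cdots$ of a Poisson process $N_t$ of rate $\lambda>0$. Their sizes $\xi_1,\xi_2,\dots$ are independent, with law $F$ on $(0,\infty)$ and finite mean $\mu_\infty$. Let $N(dt,dx)$ be the associated random measure.

A \emph{treaty} is a Borel function $R$ with $0\le R(x)\le x$, where $R(x)$ is the retained part of a claim $x$. With safety loadings $\theta>\eta>0$ for the reinsurer and the insurer, the net premium rate is
\[
c^{(R)}=(\eta-\theta)\lambda\mu_\infty+(1+\theta)\lambda\int R\,dF .
\]
\emph{Excess-of-loss} treaties are $R(x)=x\wedge a$ with $a\in[0,\infty]$. \emph{Proportional} treaties are $R(x)=qx$ with $q\in[0,1]$.

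A \emph{menu} is a deterministic family $(\mathcal R_t)_{t\le T}$ of sets of treaties, piecewise constant in $t$. We call it \emph{convex} if each $\mathcal R_t$ is convex, is closed in $L^1(F)$ and contains $0$. The proportional treaties form a convex menu. So does the \emph{full menu} of all treaties.

\subsection{The financial market}

The bank account pays the rate $r$. The stock and the factor satisfy
\[
dS_t=S_t\big(\mu(Z_t)dt+\sigma(Z_t)dW_{1t}\big),\qquad
dZ_t=g(Z_t)dt+\beta\big(\rho\,dW_{1t}+\sqrt{1-\rho^2}\,dW_{2t}\big),
\]
where $\sigma>0$ and $|\rho|\le1$. We write $\vartheta=(\mu-r)/\sigma$ for the Sharpe ratio. The Brownian motions, the Poisson process and the claim sizes are independent coordinates of a space $(\Omega_0,\PP_0)$. Let $\mathbb F$ be the usual filtration of $W_1$, $W_2$ and $N(dt,dx)$.

Put $\Omega=\Omega_0\times(0,\infty)$. Under $\PP$ the second coordinate $\Theta$ is independent of the first and exponential with rate $\Delta$. The default time is
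\[
\tau=\inf\Big\{t:\int_0^th_s\,ds\ge\Theta\Big\},\qquad h_t=h(Z_t).
\]
Let $H_t=\one_{\{\tau\le t\}}$, and let $\mathbb G=(\GG_t)$ be the usual filtration generated by $\mathbb F$ and $H$. The real-world intensity is $\Delta h_t$, the risk-neutral intensity is $h_t$, and $\gamma=1/\Delta$ is the default risk premium. Up to default, the bond has the return
\[
r\,dt-\zeta\,dM_t,\qquad M_t=H_t-\int_0^{t\wedge\tau}h_s\,ds,
\]
with $\zeta\in(0,1]$. It is not traded afterwards. For constant $h$ these are the dynamics used by Yao and Yang (2017), with $h=h^Q$, and $\tau$ is then independent of all other risks.

\subsection{The wealth process}

A strategy consists of $\mathbb G$-predictable amounts $l_t$ in the stock and $m_t$ in the bond, with $m=0$ after $\tau$, and a predictable treaty $R_t\in\mathcal R_t$. The wealth satisfies
\[
dY_t=\big[rY_t+(\mu(Z_t)-r)l_t+c^{(R_t)}\big]dt+l_t\sigma(Z_t)dW_{1t}-\zeta m_t\,dM_t-\int R_t(x)N(dt,dx).
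\]
The insurer maximizes $\E\,U(Y_T)$. For $0<\al\le\au<\infty$, let $\mathcal U(\al,\au)$ be the set of $C^1$ functions $U$ on $\mathbb R$ with $U'>0$ and
\begin{equation}\label{ara}
\al(y-x)\le\ln U'(x)-\ln U'(y)\le\au(y-x),\qquad x<y.
\end{equation}
For $C^2$ functions this says $\al\le-U''/U'\le\au$. We normalize $U(\infty)=0$. Then $\al|U|\le U'\le\au|U|$, so \eqref{ara} also holds with $|U|$ in place of $U'$.

\begin{hypothesis}\label{hyp}
1. The constants satisfy $r\ge0$ and $0<\Delta<1$.\\
2. The equations for $S$ and $Z$ have strong solutions, and $\vartheta$ is bounded.\\
3. The function $h$ is Borel, with $0<\hl\le h\le\hu<\infty$.\\
4. $U\in\mathcal U(\al,\au)$.
\end{hypothesis}

This hypothesis is in force throughout. Let $\mathcal E$ be the stochastic exponential of $-\int\vartheta(Z)dW_1$. Let $\QQ$ be the product of $\mathcal E_T(1+\theta)^{N_T}e^{-\theta\lambda T}\PP_0$ with the exponential law of rate $1$. The density $w_t=d\PP/d\QQ|_{\GG_t}$ is given by
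\[
w_t^{-1}=\mathcal E_t(1+\theta)^{N_t}e^{-\theta\lambda t}D_t,\qquad
D_t=\gamma^{H_t}\exp\Big(-(1-\Delta)\int_0^{t\wedge\tau}h_s\,ds\Big).
\]
Since $\vartheta$ and $h$ are bounded, there is a constant $C_0$ such that
\begin{equation}\label{RH}
\E[(w_\vs/w_T)^2\mid\GG_\vs]\le C_0\quad\text{for all stopping times }\vs\le T.
\end{equation}

We work with the forward wealth and the forward controls
\begin{gather*}
X_t=e^{r(T-t)}Y_t-(\theta-\eta)\lambda\mu_\infty\int_t^Te^{r(T-s)}ds,\\
(\hat l_t,\hat m_t,\hat R_t)=e^{r(T-t)}(\sigma(Z_t)l_t,\ \zeta m_t,\ R_t).
\end{gather*}
Then $X_T=Y_T$ and
\begin{equation}\label{X}
dX_t=\hat l_t\,dW^Q_t-\hat m_t\,dM_t-\int\hat R_t(x)\tilde N(dt,dx),
\end{equation}
where $W^Q=W_1+\int\vartheta(Z)dt$ and $\tilde N=N-(1+\theta)\lambda F(dx)dt$. The three terms are orthogonal local martingales under $\QQ$.

A strategy, or its process $X$, is \emph{admissible} if $X$ is a square-integrable $\QQ$-martingale. This includes all strategies with bounded forward controls, and in particular the optimal strategy of Yao and Yang (2017).

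\section{The main result}

We begin with existence and the first-order conditions. The a priori estimate is of the BMO type familiar from exponential hedging (Delbaen et al., 2002).

\begin{thm}[Existence and Uniqueness Theorem]\label{exist}
For every convex menu and every initial wealth there is a unique optimal admissible strategy. Let $X$ be its forward wealth and $\Pi_t=\E[U'(X_T)\mid\GG_t]$. Let $\tilde X$ be admissible with $\E U(\tilde X_T)>-\infty$, let $\vs\le T$ be a stopping time, and let $\mathcal S\subset(0,T]\times\Omega$ be predictable. Then
\begin{gather}
-\infty<\E[U'(X_T)(\tilde X_T-X_T)]\le0\quad\text{if }\tilde X_0=X_0,\label{foc}\\
\E[U(\tilde X_T)-U(X_T)\mid\GG_\vs]\le\Pi_\vs(\tilde X_\vs-X_\vs),\label{super}\\
\E[(\Pi_\tau-\gamma\Pi_{\tau-})\one_{\mathcal S}(\tau)]=0.\label{jump}
\end{gather}
\end{thm}

\begin{proof}
By the It\^o isometry, the admissible terminal values with given $X_0$ form a closed convex subset of $L^2(\QQ)$. On this set $\E U$ is concave, and it is upper semicontinuous by Fatou's lemma. Hence, for $\eps>0$, the functional
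\[
\E U(X_T)-\eps\,\E^{\QQ}(X_T-X_0)^2
\]
has a maximizer. In Steps 1 and 2, $X$ and $\Pi$ refer to this maximizer, and constants do not depend on $\eps$.

\textbf{Step 1}. Setting all controls to zero after $\vs$ on an event of $\GG_\vs$ does not increase the penalty. Therefore
\[
\E[\,|U(X_T)|\mid\GG_\vs]\le|U(X_\vs)|,\qquad\text{and so}\qquad \E[e^{\al(X_\vs-X_T)^+}\mid\GG_\vs]\le2 .
\]
The martingale property, \eqref{RH} and the Cauchy--Schwarz inequality give
\begin{equation}\label{bmo}
\E^{\QQ}[\,|X_T-X_\vs|\mid\GG_\vs]=2\,\E^{\QQ}[(X_\vs-X_T)^+\mid\GG_\vs]\le C_1 .
\end{equation}
In the same way, $(X_0-X_T)^+$ is bounded in $L^2(\QQ)$.

The first inequality of this step also gives $\Pi_t\le(\au/\al)U'(X_t)$. By Jensen's inequality, \eqref{RH} and \eqref{bmo},
\[
\Pi_t\ge\exp\E^{\QQ}\big[\ln(w_T/w_t)+\ln U'(X_T)\mid\GG_t\big]\ge C_0^{-1}e^{-\au C_1}U'(X_t).
\]

\textbf{Step 2}. By these two bounds on $\Pi$, there is $C_2\ge1$ such that $\Pi_\tau<\Pi_{\tau-}$ whenever $\tau$ lies in $\mathcal S=\{\hat m<-C_2\}$. The $\PP$-intensity of $\tau$ is $h_t/\gamma$, so
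\begin{equation}\label{ident}
\E\Big[U'(X_T)\int_0^T\one_{\mathcal S}\,dM\Big]=\E[(\Pi_\tau-\gamma\Pi_{\tau-})\one_{\mathcal S}(\tau)].
\end{equation}
If $\PP(\tau\in\mathcal S)>0$, adding a small positive multiple of $\one_{\mathcal S}$ to $\hat m$ would raise the expected utility and lower the penalty. Hence $\PP(\tau\in\mathcal S)=0$, and the upward jumps of $X$ are at most $C_2$.

By \eqref{bmo} and Doob's inequality, after any stopping time $X$ rises by $2C_1$ with conditional $\QQ$-probability at most $1/2$. Iterating,
\[
\QQ\big(X_T-X_0>n(2C_1+C_2)\big)\le2^{-n}.
\]

\textbf{Step 3}. The penalized maximizers are thus bounded in $L^2(\QQ)$. Any weak limit point as $\eps\to0$ is optimal. Uniqueness follows from strict concavity and the isometry.

Now let $X$ be optimal. As $s\downarrow0$, the quotient $[U(X_T+s(\tilde X_T-X_T))-U(X_T)]/s$ increases from the integrable variable $U(\tilde X_T)-U(X_T)$. Monotone convergence gives \eqref{foc}. For \eqref{super}, switch to the controls of $\tilde X$ after $\vs$ on any event of $\GG_\vs$ where $\tilde X_\vs-X_\vs$ is bounded, and use \eqref{foc} and concavity. Finally, \eqref{ident} holds for every predictable $\mathcal S$, so \eqref{foc} with $\tilde X=X\pm\int\one_{\mathcal S}dM$ gives \eqref{jump}.
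\end{proof}

\subsection{Period after default}

Fix a convex menu and let $X$ be optimal. On $[0,\tau]$ its controls agree with $\mathbb F$-predictable ones. From now on, $\hat m$ denotes the $\mathbb F$-predictable pre-default bond position.

Add a second coordinate $\Theta^\circ$, and let $\bar\QQ$ be the product of $\QQ$ with the exponential law of rate $1$. A superscript $\circ$ means that $\Theta$ is replaced by $\Theta^\circ$. This defines $\tau^\circ$, $H^\circ$, $M^\circ$, $w^\circ$ and $X^\circ$. We use the filtration generated by $\mathbb F$, $H$ and $H^\circ$.

An \emph{extended wealth process} is a square-integrable $\bar\QQ$-martingale that starts at $X_0$ and has the form \eqref{X} in this filtration, with treaties from the menu, plus an integral against $M^\circ$. Both $X$ and $X^\circ$ are extended wealth processes. Define two probability measures, equivalent to $\bar\QQ$, by
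\[
d\QQ^0=\frac{w_TU'(X_T)}{\Pi_0}\,d\bar\QQ,\qquad
d\QQ^1=\frac{w^\circ_TU'(X^\circ_T)}{\Pi_0}\,d\bar\QQ .
\]
Write $\E^0,\E^1$ for their expectations and $\Lambda=\ln(d\QQ^1/d\QQ^0)$.

Let $\Omega^\circ=\{\tau^\circ<\tau\wedge T\}$ be the event that the copy defaults first and before $T$. Let $\mathcal H$ be the $\sigma$-field on $\Omega^\circ$ generated by the variables $f_{\tau^\circ}$, where $f$ is $\mathbb F$-predictable. On $\Omega^\circ$ put
\[
\ell=(1-\Delta)\int_{\tau^\circ}^{\tau\wedge T}h_s\,ds+\one_{\{\tau>T\}}\ln\gamma\ \ge0 .
\]

\begin{lem}\label{copy}
\emph{(a)} If $\bar X$ is an extended wealth process and $\bar X_T-(X_T\wedge X_T^\circ)$ is bounded below, then
\[
-\infty<\E^0[\bar X_T-X_T]\le0,\qquad-\infty<\E^1[\bar X_T-X^\circ_T]\le0 .
\]
\emph{(b)} $M$ and $M^\circ$ are martingales under both $\QQ^0$ and $\QQ^1$, and $\QQ^0=\QQ^1$ on $\mathcal H$.\\
\emph{(c)} On $\Omega^\circ$ we have $X_{\tau^\circ}-X^\circ_{\tau^\circ}=\hat m_{\tau^\circ}$ and
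\begin{equation}\label{tol}
X_T-X_T^\circ=\kappa(\ell+\Lambda)\quad\text{for a random variable }\kappa\in[1/\au,1/\al].
\end{equation}
\end{lem}

\begin{proof}
(a) Average $\bar X_T$ over $\Theta^\circ$. The integral against $M^\circ$ averages to zero, because $M^\circ$ is a martingale conditionally on all other coordinates. By the stochastic Fubini theorem, the other terms become the integrals of the averaged controls. These controls are $\mathbb G$-predictable and square integrable. The averaged treaty lies in the menu, which is closed and convex.

The average is therefore an admissible terminal wealth. Since $w_T$ does not depend on $\Theta^\circ$, Jensen's inequality shows that $X$ maximizes $\E^{\bar\QQ}[w_TU(\bar X_T)]$ over extended wealth processes. By symmetry, $X^\circ$ maximizes $\E^{\bar\QQ}[w^\circ_TU(\bar X_T)]$. The ratio $w_T^\circ/w_T=D_T/D_T^\circ$ is bounded away from $0$ and $\infty$, so both objectives are finite at the given $\bar X$. Now argue as for \eqref{foc}.

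(b) Apply (a) to $X$ and $X^\circ$ plus or minus the integral of a bounded predictable process against $M$ or $M^\circ$. This gives the martingale property. Hence, for bounded $\mathbb F$-predictable $f$ and $i=0,1$,
\[
\E^i[f_{\tau^\circ}\one_{\Omega^\circ}]=\E^i\int_0^{T\wedge\tau\wedge\tau^\circ}f_th_t\,dt .
\]
Exchanging $\Theta$ and $\Theta^\circ$ fixes the last integral and exchanges $\QQ^0$ and $\QQ^1$. So the two expectations agree.

(c) The two strategies agree until $\tau^\circ$, when only $X^\circ$ suffers the loss $\hat m_{\tau^\circ}$. On $\Omega^\circ$ we have $D_T/D_T^\circ=e^{-\ell}$. Hence $\ell+\Lambda=\ln U'(X_T^\circ)-\ln U'(X_T)$, and \eqref{ara} gives \eqref{tol}.
\end{proof}

Given the coordinates in $\Omega_0$, the time $\tau^\circ$ restricted to $\Omega^\circ$ has a positive density on $(0,T)$. A bound on $\hat m_t$ by a deterministic function of $t$ therefore holds $dt\otimes d\PP$-a.e.\ as soon as it holds at $t=\tau^\circ$ almost surely on $\Omega^\circ$.

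\subsection{Period before default}

For a constant $c>0$ let
\[
\phi_c(t)=1-\Delta+\Big(\ln\frac1\Delta-1+\Delta\Big)e^{-c(T-t)}.
\]
Then $1-\Delta<\phi_c\le\phi_c(T)=\ln\gamma$ and $\phi_c'=c(\phi_c-1+\Delta)$. On $\Omega^\circ$, for $t\ge\tau^\circ$, define the bounded bond portfolio
\[
L^c_t=\phi_c(\tau^\circ)-\int_{\tau^\circ}^t\phi_c(s)\,dM_s .
\]
Writing $\phi_c(\tau^\circ)=\phi_c(\tau\wedge T)-\int_{\tau^\circ}^{\tau\wedge T}\phi_c'\,ds$, we obtain
\begin{equation}\label{L}
L^c_T=\ell+\int_{\tau^\circ}^{\tau\wedge T}(h_s-c)(\phi_c(s)-1+\Delta)\,ds,
\qquad\text{so}\qquad L_T^{\hu}\le\ell\le L_T^{\hl}.
\end{equation}

\begin{thm}[Excess-of-Loss Bounds]\label{XL}
Assume Hypothesis \ref{hyp}, and let the menu contain every excess-of-loss treaty at all times. For every initial wealth there is a unique optimal strategy. It uses excess-of-loss treaties, and before default its bond position satisfies
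\begin{equation}\label{main}
\frac{\phi_{\hu}(t)}{\au}\le\zeta e^{r(T-t)}m^*_t\le\frac{\phi_{\hl}(t)}{\al}\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
In particular the middle term lies in $[(1-\Delta)/\au,\ \ln(1/\Delta)/\al]$. Each bound in \eqref{main} is attained by an exponential utility and a constant intensity.
\end{thm}

\begin{proof}
By Lemma \ref{arrow} of the Appendix, the optimal strategy for the full menu uses only excess-of-loss treaties. It is then also the unique optimum for the given menu. So we may work with the full menu.

\textbf{Step 1}. On $\Omega^\circ$, for $t\ge\tau^\circ$, put $V=X^\circ-X+L^{\hu}/\au$. By Lemma \ref{copy}(c),
\[
V_{\tau^\circ}=\phi_{\hu}(\tau^\circ)/\au-\hat m_{\tau^\circ}.
\]
If $\Lambda\ge0$, then \eqref{tol} and \eqref{L} give $X_T-X_T^\circ\ge\ell/\au\ge L_T^{\hu}/\au$. Thus
\begin{equation}\label{sign}
\Lambda<0\quad\text{on }\{V_T>0\}.
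\end{equation}

Suppose that the lower bound fails. Then there is $A\in\mathcal H$ of positive probability on which $V_{\tau^\circ}$ is positive and bounded. Lemma \ref{transfer} provides on $A$ a square-integrable $\bar\QQ$-martingale $(G_t)_{t\ge\tau^\circ}$ with
\[
G_{\tau^\circ}=V_{\tau^\circ},\qquad0\le G_T\le V_T^+,
\]
whose integrands lie pointwise between $0$ and those of $V$.

After $\tau^\circ$, modify the two wealth processes to
\[
X+\one_A(G-G_{\tau^\circ})\qquad\text{and}\qquad X^\circ-\one_A(G-G_{\tau^\circ}).
\]
For each claim size $x$, both new retentions lie between $R_t(x)$ and $R_t^\circ(x)$. So they belong to the full menu. Both terminal values are at least $X_T\wedge X_T^\circ$ minus a constant. Lemma \ref{copy}(a) and (b) now give
\[
\E^0[\one_AG_T]\le\E^0[\one_AG_{\tau^\circ}]=\E^1[\one_AG_{\tau^\circ}]\le\E^1[\one_AG_T]=\E^0[\one_Ae^\Lambda G_T].
\]
The first term is finite, so \eqref{sign} forces $G_T=0$ on $A$. This is impossible for a martingale with $G_{\tau^\circ}>0$.

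\textbf{Step 2}. For the upper bound take $V=X-X^\circ-L^{\hl}/\al$. On $\{V_T>0\}$ we have $X_T-X_T^\circ>\ell/\al\ge0$, so $\Lambda>0$ by \eqref{tol}. Repeat Step 1 with $(X,\QQ^0)$ and $(X^\circ,\QQ^1)$ exchanged. It gives $V_{\tau^\circ}\le0$, which is the upper bound.

\textbf{Step 3}. For $U(x)=-e^{-\alpha x}$ and constant $h$, the bounds just proved give $\hat m_t=\phi_h(t)/\alpha$. The choices $(\alpha,h)=(\au,\hu)$ and $(\alpha,h)=(\al,\hl)$ attain the two sides of \eqref{main}.
\end{proof}

\begin{rmk}
Step 3 recovers the exponential-utility position, known in closed form from Zhu et al.\ (2015) in their model. It shows that, under the hypotheses of Theorem 3.5 of Yao and Yang (2017), $m^*$ does not depend on the factor.
\end{rmk}

The transfer $G$ splits claims in a way that depends on their size, which a proportional treaty cannot do. The next theorem uses only that each copy may switch to the other's strategy. For constant $h$ write $\phi=\phi_h$ and
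\[
\chi(t)=\Big(\phi(t)^2+\int_t^The^{-h(s-t)}\phi(s)^2ds\Big)^{1/2}.
\]

\begin{thm}[Bounds for Convex Menus]\label{convex}
Assume Hypothesis \ref{hyp} with $h$ constant. For every convex menu and every initial wealth, $dt\otimes d\PP$-a.e.\ before default,
\begin{equation}\label{wide}
\frac{\phi}{\au}-\frac12\Big(\frac1{\al}-\frac1{\au}\Big)(\chi-\phi)\le\zeta e^{r(T-t)}m_t^*\le\frac{\phi}{\al}+\frac12\Big(\frac1{\al}-\frac1{\au}\Big)(\chi-\phi).
\end{equation}
In particular, $m_t^*\ge0$ whenever $\au/\al\le(\chi(t)+\phi(t))/(\chi(t)-\phi(t))$.
\end{thm}

\begin{proof}
\textbf{Step 1}. On $\Omega^\circ$ put $\Xi=X_T-X_T^\circ$ and $\mathbf E=\E^0[\,\cdot\mid\mathcal H]$, and evaluate $\hat m,\phi,\chi$ at $\tau^\circ$. By Lemma \ref{copy}(b), $\E^1[\,\cdot\mid\mathcal H]=\mathbf E[e^\Lambda\,\cdot\,]$.

Let the two copies exchange their controls after $\tau^\circ$, on any event of $\mathcal H$ where $\hat m$ is bounded. Lemma \ref{copy}(a) gives
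\begin{equation}\label{two}
\mathbf E[e^\Lambda\Xi]\le\hat m\le\mathbf E[\Xi].
\end{equation}
It also shows that $\Xi$ is conditionally integrable under both measures. By \eqref{tol}, so is $\Lambda$.

Since $M$ is a martingale under both measures, the conditional probability of $\{\tau>s\}$ is $e^{-h(s-\tau^\circ)}$ under both, for $\tau^\circ\le s\le T$. So $\ell$ has the same conditional law under both. By \eqref{L} we have $\ell=L^h_T$, and the isometry gives its second moment. Thus
\begin{equation}\label{mom}
\mathbf E[e^\Lambda\mid\ell]=1,\qquad\mathbf E\ell=\phi,\qquad\mathbf E\ell^2=\chi^2 .
\end{equation}

\textbf{Step 2}. Let $\iota\in\{1,-1\}$, $c=\iota\chi$, and
\[
f=\frac{e^c-e^\Lambda}{|e^c-1|}.
\]
Then $\mathbf E[f\mid\ell]=\iota$ by \eqref{mom}, and $\iota\hat m\le\mathbf E[\Xi f]$ by \eqref{two}. Jensen's inequality gives $\mathbf E\Lambda\le0\le\mathbf E[\Lambda e^\Lambda]$, so $\mathbf E[\Lambda f]\le0$. Hence $\mathbf E[(\ell+\Lambda)f]\le\iota\phi$, and \eqref{tol} yields
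\begin{equation}\label{step}
\iota\hat m\le\frac{\iota\phi}{\au}+\Big(\frac1{\al}-\frac1{\au}\Big)\mathbf E\big[((\ell+\Lambda)f)^+\big].
\end{equation}
Write
\[
f=\frac{c-\Lambda}{\chi}\,\Psi,\qquad
\Psi=\frac{\int_0^1e^{sc+(1-s)\Lambda}ds}{\int_0^1e^{sc}ds}>0 .
\]
By \eqref{mom} and Jensen's inequality, $\mathbf E[\Psi\mid\ell]\le1$. Also $(\ell+\Lambda)(c-\Lambda)\le(\ell+c)^2/4$. Therefore
\[
\mathbf E\big[((\ell+\Lambda)f)^+\big]\le\frac{\mathbf E(\ell+c)^2}{4\chi}=\frac{\chi+\iota\phi}{2}.
\]
Inserting this into \eqref{step} with $\iota=\pm1$ gives \eqref{wide}.
\end{proof}

For fixed $\Delta$, as $h(T-t)\to0$,
\begin{equation}\label{asy}
\chi-\phi\sim\tfrac12h(T-t)\ln\gamma,\qquad\frac{\chi+\phi}{\chi-\phi}\sim\frac{4}{h(T-t)}.
\end{equation}
So a short position has size $O(h/\al)$ and needs $\au/\al$ of order at least $1/h$. We show next that both orders are attained.

\subsection{Proportional reinsurance}

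In this subsection $h$ is constant. The law $F$ has positive masses $p_j$ at finitely many positive integers $j$, at least two of them, and $j_0$ is the smallest. Let $b>1$ solve $\sum_jjp_jb^j=(1+\theta)\mu_\infty$, and put
\[
\nu_j=\lambda p_jb^j,\qquad\nu=\sum_j\nu_j,\qquad k=\frac1{j_0}\sum_jj\nu_j,\qquad\omega=k-\nu,\qquad K=\frac{k}{\nu_{j_0}}.
\]
Since there are at least two claim sizes, $\omega>0$ and $K>1$. We say that an inequality holds \emph{initially} if it holds $dt\otimes d\PP$-a.e.\ on $(0,\vs]$, for some stopping time $\vs$ with $0<\vs\le\tau\wedge T$ almost surely.

\begin{thm}[Short Position]\label{short}
Let the menu consist of the proportional treaties. Fix $F$ as above and $\lambda,\theta,\eta,r,\zeta,T,\Delta$ with
\begin{equation}\label{cond}
0<\Big(\frac1\Delta-1\Big)Ke^{\omega T}<b-1 .
\end{equation}
There are constants $\al,c,C>0$ with the following property. For every constant intensity $h\in(0,c]$ there are a utility $U\in\mathcal U(\al,C/h)$ and an initial wealth such that, in every stock market with $\|\vartheta\|_\infty^2\le ch$,
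\[
\zeta e^{r(T-t)}m_t^*\le-ch\qquad\text{initially.}
\]
\end{thm}

For given insurance data, \eqref{cond} holds when $\Delta$ is close to $1$. Conversely, let $\Delta\in(0,1)$, $\lambda$ and $T$ be given. Take $\theta>1/\Delta-1$ and let $F$ be supported on $\{1,2\}$. As $p_2\to0$ we have $b\to1+\theta$, $K\to1$ and $\omega\to0$. So \eqref{cond} holds for small $p_2$.

\begin{proof}
Steps 1--4 are carried out for a slightly more general menu, which is needed again in Theorem \ref{half}. It consists of the proportional treaties on $[0,t_0]$, where $0<t_0\le T$, and of $R=0$ alone on $(t_0,T]$. In these steps, \eqref{cond} is replaced by the choice of a number $v$ with
\begin{equation}\label{v}
v>\gamma-1,\qquad1+vK<b .
\end{equation}

\textbf{Step 1: the utility}. Let $\Sigma_t$ be the total of the claims up to $t\wedge t_0$, and write $\hat R_t(x)=\hat q_tx$. Note that $j_0k=(1+\theta)\lambda\mu_\infty$. The strategy with $\hat q=1/2$ on $[0,t_0]$ and no risky investment, started at $0$, has forward wealth
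\[
B_t=\tfrac12\big(j_0k(t\wedge t_0)-\Sigma_t\big).
\]
For integers $n\ge0$ put
\[
x_n=\tfrac12(j_0kt_0-n),\qquad u_n=b^ne^{-(\nu-\lambda)t_0},\qquad
\Gamma_n=\begin{cases}1+ve^{-\omega t_0},&n=0,\\1+vK,&n\ge1.\end{cases}
\]
Thus $B_T=x_{\Sigma_T}$. For $\eps\in(0,1/4)$, define $U$ by
\[
U'(x_n)=u_n,\qquad U'(x_n-\eps)=\Gamma_nu_n .
\]
Between these points $\ln U'$ is linear, and on $[x_0,\infty)$ it has slope $-2\ln b$. For small $\eps$ we have $U\in\mathcal U(\al,\au)$ with
\begin{equation}\label{alphas}
\al=2\ln(b/\Gamma_1),\qquad\au=\eps^{-1}\ln\Gamma_1 .
\end{equation}
Outside the intervals $[x_n-\eps,x_n]$, the risk aversion is at most $4\ln b$.

Let $I=(U')^{-1}$, $\tilde U(u)=\sup_x\{U(x)-ux\}$ and $\Phi(u,x)=\tilde U(u)+ux-U(x)$. By concavity and \eqref{ara},
\begin{equation}\label{gap}
0\le\Phi(u,x)\le|u-U'(x)|\,|I(u)-x|,\qquad|I(u)-x|\le\frac1{\al}\Big|\ln\frac{u}{U'(x)}\Big| .
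\end{equation}

\textbf{Step 2: two dual variables}. Let $d\hat\PP=u_{\Sigma_T}d\PP$. Under $\hat\PP$, claims of size $j$ arrive on $[0,t_0]$ at rate $\nu_j$. Put
\[
\psi=e^{-\omega t_0}\one_{\{T_1>t_0\}}+Ke^{-\omega T_1}\one_{\{T_1\le t_0,\ \xi_1=j_0\}} .
\]
Then $\psi\hat\PP$ is the probability under which, on $[0,t_0]$, the first claim arrives at rate $k$ and has size $j_0$, while later claims arrive at the rates $\nu_j$. Under both measures the compensator of $\Sigma_t$ is $j_0k(t\wedge t_0)$. So the gains from every proportional strategy are martingales under both. Define
\[
\Upsilon^0=u_{\Sigma_T}D_T,\qquad\Upsilon^1=u_{\Sigma_T}(1+v\psi).
\]

Assume from now on that
\begin{equation}\label{small}
\|\vartheta\|_\infty^2T\le2\al\eps .
\end{equation}
Let $(\Upsilon,\vs)$ be $(\Upsilon^0,0)$ or $(\Upsilon^1,\tau\wedge T)$. We claim that every admissible $X$ satisfies
\begin{equation}\label{dual}
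\E[U(X_T)\mid\GG_\vs]\le\E[\tilde U(\Upsilon)\mid\GG_\vs]+(X_\vs+\eps)\,\E[\Upsilon\mid\GG_\vs].
\end{equation}
Put $\mathsf e=\mathcal E_T/\mathcal E_\vs$. After $\vs$, the process $X$ is a local martingale under the normalized measure $\Upsilon\mathsf e\,\PP$; in the second case the bond is no longer traded. It is a true martingale, because $\sup_t|X_t|$ and the density of this measure with respect to $\QQ$ lie in $L^2(\QQ)$.

Next, $U(X_T)\le\tilde U(\Upsilon\mathsf e)+\Upsilon\mathsf eX_T$. Since $\tilde U'=-I$, \eqref{ara} gives
\[
\tilde U(\Upsilon\mathsf e)\le\tilde U(\Upsilon)-\Upsilon I(\Upsilon)(\mathsf e-1)+\frac{\Upsilon}{\al}(\mathsf e\ln\mathsf e-\mathsf e+1).
\]
Given $\GG_\vs$, the variable $\mathsf e$ is independent of $\Upsilon$ and has mean $1$, and $\mathsf e\ln\mathsf e$ has mean at most $\|\vartheta\|_\infty^2T/2$. All terms are integrable, since $\Sigma_T$ has all exponential moments. This proves \eqref{dual}.

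\textbf{Step 3: a criterion for shorting}. Fix $s\in(0,1/4)$ with
\begin{equation}\label{s}
(1-2s)(1+v)>(1+2s)\gamma,
\end{equation}
which is possible by \eqref{v}. Let $\delta>0$ and $\eps=s^2\delta$. Suppose that some admissible $\tilde X$ holding no stock satisfies
\begin{equation}\label{crit}
\tilde X_0=-\delta,\qquad\E\,\Phi(\Upsilon^0,\tilde X_T)\le s^2\delta .
\end{equation}
We show that the optimal $X$ with $X_0=-(1-s)\delta$ has
\begin{equation}\label{concl}
\hat m_t\le-(1-3s)\delta\qquad\text{initially.}
\end{equation}

Since $\E[\Upsilon^0\tilde X_T]=-\delta$, condition \eqref{crit} gives $\E U(\tilde X_T)\ge\E\tilde U(\Upsilon^0)-\delta-s^2\delta$. By \eqref{super} and \eqref{dual},
\[
s\delta\,\Pi_0\le\E U(X_T)-\E U(\tilde X_T)\le s\delta+2s^2\delta .
\]
Hence $\Pi_0\le1+2s$.

Next, $1\le1+v\psi\le\Gamma_{\Sigma_T}$. So $I(\Upsilon^1)\in[B_T-\eps,B_T]$, and $\Phi(\Upsilon^1,B_T)\le\eps\Upsilon^1$. On $\{\tau<T_1\wedge t_0\}$ we have $\E[\Upsilon^1\mid\GG_\tau]=\varpi(\tau)$ and $\E[\Upsilon^1B_T\mid\GG_\tau]=\varpi(\tau)B_\tau$, where
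\[
\varpi(t)=e^{-(\nu-\lambda)t}(1+ve^{-\omega t}).
\]
On this event, \eqref{super} and \eqref{dual} give
\[
\Pi_\tau(B_\tau-X_\tau)\ge\E[U(B_T)-U(X_T)\mid\GG_\tau]\ge\varpi(\tau)(B_\tau-X_\tau-2\eps).
\]
Consequently, on the same event,
\begin{equation}\label{post}
B_\tau-X_\tau>s\delta\quad\Longrightarrow\quad\Pi_\tau>(1-2s)\varpi(\tau).
\end{equation}

Let $\vs$ be the minimum of $\tau$, $T_1$, $t_0$ and the first time at which
\[
B_t-X_t\le(1-2s)\delta\qquad\text{or}\qquad\gamma\Pi_t\ge(1-2s)\varpi(t).
\]
By \eqref{s} and right continuity, $\vs>0$ almost surely. Let $\mathcal S=(0,\vs]\cap\{\hat m>-(1-3s)\delta\}$. Almost surely on $\{\tau\in\mathcal S\}$,
\[
B_\tau-X_\tau=B_{\tau-}-X_{\tau-}+\hat m_\tau>s\delta,
\]
so $\Pi_\tau>\gamma\Pi_{\tau-}$ by \eqref{post}. Then \eqref{jump} gives $\PP(\tau\in\mathcal S)=0$. As the intensity is positive, $\mathcal S$ is $dt\otimes d\PP$-null. This proves \eqref{concl}.

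\textbf{Step 4: the test strategy}. Fix $y\in(0,1/4)$ and $t_1\in(0,t_0]$ with $t_1<T$. Put
\begin{equation}\label{delta}
\delta=y\,(1-e^{-h(T-t_1)})\,e^{-kt_1}.
\end{equation}
Start at $\tilde X_0=-\delta$. Use $\hat q_t=\frac12-\delta e^{kt}/j_0\in[0,\frac12]$ until $T_1\wedge t_1$, and then $\hat q=\frac12$ until $t_0$. Before $T_1\wedge t_1$ we have $\tilde X_t-B_t=-\delta e^{kt}$. A claim at $T_1\le t_1$ changes this difference to $\delta e^{kT_1}(\xi_1/j_0-1)\ge0$, where it stays.

The bond is used only on $\{T_1\wedge\tau>t_1\}$. There we hold the forward position $ye^{-h(T-t)}$ after $t_1$. Until default this gives $\tilde X_t-B_t=-y(1-e^{-h(T-t)})$, and so $\tilde X_T-B_T=-y\one_{\{\tau\le T\}}$.

We estimate $\E\,\Phi(\Upsilon^0,\tilde X_T)=\hat\E[\Phi/u_n]$, where $n=\Sigma_T$, as $h\to0$ with all other parameters fixed. Here $\delta$ and $\eps=s^2\delta$ are of order $h$. For small $h$, on $\{\tau\le T\}$ we have $\Upsilon^0\in[u_n,\gamma u_n]$ and $U'(\tilde X_T)\le bu_n$. Thus, on $\{\tau\le T\}$,
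\begin{equation}\label{def}
\Phi/u_n\le b\,|I(\Upsilon^0)-\tilde X_T|,\qquad\text{and}\quad I(\Upsilon^0)\in[x_n-\eps,x_n]\ \text{ if }\Gamma_n\ge\gamma .
\end{equation}
By \eqref{v}, $\Gamma_n>\gamma$ for $n\ge1$. There are four events to consider.
\begin{itemize}
\item[(i)] $\tau>T$. Here $\tilde X_T\in[x_n,x_n+O(h)]$. Both $\Upsilon^0$ and $U'(\tilde X_T)$ equal $u_ne^{O(h)}$. By \eqref{gap}, the contribution is $O(h^2)$.
\item[(ii)] $\tau\le T$ and $T_1\le t_1$. The probability is $O(h)$, $n\ge1$ and $\tilde X_T=x_n+O(h)$. By \eqref{def}, the contribution is $O(h^2)$.
\item[(iii)] $\tau\le t_1<T_1$. The probability is at most $ht_1$, and $\tilde X_T=x_n-\delta e^{kt_1}$.
\item[(iv)] $t_1<T_1$ and $t_1<\tau\le T$. The probability is at most $h(T-t_1)$, and $\tilde X_T=x_n-y$.
\end{itemize}

\textbf{Step 5: choice of parameters}. Take $t_0=T$ and $v=(\gamma-1)e^{\omega T}$. Then \eqref{v} follows from $\omega>0$ and \eqref{cond}, and $\Gamma_0=\gamma$. Fix $s$ as in \eqref{s}. Let $y<\min(T,1/4)$ and $t_1=T-y$.

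By \eqref{def}, event (iii) contributes $O(h^2)$. On event (iv) we have $|I(\Upsilon^0)-\tilde X_T|\le y$ for small $h$. Given (iv), the $\hat\PP$-probability of $n\ge1$ is at most $\nu y$, and in that case $\Phi/u_n\le by$. If $n=0$, then
\[
\gamma u_0e^{-hT}\le\Upsilon^0\le\gamma u_0\le U'(\tilde X_T)\le\gamma u_0b^{4y}.
\]
So $\Phi/u_0$ is at most a constant times $y(y+h)$. Altogether,
\[
\E\,\Phi(\Upsilon^0,\tilde X_T)\le C_3hy^3+O(h^2),
\]
with $C_3$ independent of $y$ and $h$.

On the other hand, $\delta\ge\frac12e^{-kT}hy^2$ for small $h$. Fix $y$ so small that $C_3y\le\frac14s^2e^{-kT}$. Then \eqref{crit} holds for all small $h$. Since $\delta$ and $\eps$ are of exact order $h$, the theorem follows from \eqref{alphas}, \eqref{small} and \eqref{concl}.
\end{proof}

The mechanism is as follows. An insurer slightly below the target $B$ buys enough extra cover to reach it after a small claim. Proportional cover then overshoots the target after a large claim. After default there is no alternative to this waste, so the marginal value of wealth can be about $1+v$ or more. Before default, the remaining deficit can later be moved onto the default event, and the marginal value is at most about $1$. Since $1+v>\gamma$, protection against an early default is worth its premium.

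\begin{thm}[Optimality of the Constant]\label{half}
Let $0<\varkappa<1/2$. There are a model satisfying Hypothesis \ref{hyp} with constant $h$, a convex menu and an initial wealth such that
\[
\zeta e^{r(T-t)}m_t^*<-\frac{\varkappa}{\al}\big(\chi(t)-\phi(t)\big)\qquad\text{initially.}
\]
The menu is proportional up to a time $t_0<T$ and cedes all claims afterwards. Hence the factor $1/2$ in the lower bound of \eqref{wide} cannot be replaced by a smaller constant.
\end{thm}

\begin{proof}
We use Steps 1--4 of the preceding proof with $T=1$ and $t_1=t_0<1/2$. Fix $\theta>\eta>0$, and let $F$ be uniform on $\{1,J\}$ with $J\ge2$. Then $b$ and $K$ do not depend on $\lambda$. Also $\omega=(J-1)\nu_J$ and $\nu\le2\nu_J$. Given $t_0$, choose $\lambda$ so that $\omega t_0=\ln2$. Then
\[
e^{-kt_0}\ge\tfrac12\,2^{-2/(J-1)}\ge\tfrac18 .
\]
Put $v=(1+1/J)(\gamma-1)$, so that $\Gamma_0=1+v/2<\gamma$, and put
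\[
y=\frac{\ln(\gamma/\Gamma_0)}{2\ln(b/\Gamma_0)}.
\]
For $\gamma$ close to $1$, \eqref{v} holds and $y<1/4$. None of $v$, $y$, $\al$ or condition \eqref{s} depends on $t_0$.

On events (iii) and (iv) we have $n=0$. On (iv), the choice of $y$ gives $U'(x_0-y)=\gamma u_0e^{O(h)}$, and also $\Upsilon^0=\gamma u_0e^{O(h)}$. So this event contributes $O(h^2)$. On (iii), both $I(\Upsilon^0)$ and $\tilde X_T$ lie in $[x_1,x_0]$. By \eqref{def}, it contributes at most $bht_0$. Thus, for small $h$,
\[
\E\,\Phi(\Upsilon^0,\tilde X_T)\le bht_0+O(h^2),\qquad\delta\ge yh/32 .
\]
For any $s$ satisfying \eqref{s}, criterion \eqref{crit} therefore holds if first $t_0$ and then $h$ is small. Take any stock satisfying \eqref{small}. Then \eqref{concl} holds.

By \eqref{asy} and \eqref{delta},
\[
\lim_{h\to0}\frac{\al(1-3s)\delta}{\chi(0)-\phi(0)}\ge(1-3s)(1-t_0)\,2^{-2/(J-1)}\,\frac{\al y}{\ln\gamma}.
\]
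By \eqref{alphas}, $\al y/\ln\gamma\to\frac12(1-1/J)$ as $\gamma\downarrow1$. Choose, in this order, $J$ large, $\gamma$ close to $1$, and $s$, $t_0$, $h$ small. Then $\al(1-3s)\delta>\varkappa(\chi(0)-\phi(0))$. The claim follows from \eqref{concl} and the continuity of $\chi-\phi$.
\end{proof}

\begin{rmk}
We do not claim that the upper bound in \eqref{wide} is optimal, or that the lower bound is attained for fixed $h$ and $T$. The exact ratio $\au/\al$ at which proportional reinsurance first permits a short position is not determined here.
\end{rmk}

\subsection{Numerical results}

\begin{example}
Take the credit parameters of Yao and Yang (2017): $\Delta=0.25$ and real-world intensity $0.25$, so that $h=1$. With $s=T-t$,
\[
\phi\approx0.75+0.6363\,e^{-s},\qquad\chi^2\approx1.125+(0.7968+0.9544\,s)e^{-s}.
\]
\begin{center}
\begin{tabular}{c|cccc}
$T-t$&$0.1$&$1$&$2$&$5$\\\hline
$\phi$&$1.326$&$0.984$&$0.836$&$0.754$\\
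$\chi$&$1.390$&$1.330$&$1.221$&$1.078$\\
$(\chi+\phi)/(\chi-\phi)$&$42.2$&$6.69$&$5.34$&$5.66$
\end{tabular}
\end{center}
Under excess-of-loss reinsurance, the forward loss at default lies in $[\phi/\au,\phi/\al]$. Under proportional reinsurance, the position is nonnegative whenever $\au/\al$ is at most the ratio in the last row. This ratio tends to $3+2\sqrt2$ as $T-t\to\infty$. Both statements require a bounded Sharpe ratio, as do the theorems of Yao and Yang (2017). They do not cover the Scott model of their numerical section unless its Sharpe ratio is truncated.
\end{example}

\section{Appendix}

The first lemma is a dynamic form of the theorem of Arrow (1963). We include a proof for our class of strategies.

\begin{lem}\label{arrow}
For the full menu, the optimal treaty has the form $R_t(x)=x\wedge a_t$ for $F$-a.e.\ $x$, $dt\otimes d\PP$-a.e., where $a$ is predictable with values in $[0,\infty]$.
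\end{lem}

\begin{proof}
Fix $i\ge1$, and put $T_0=0$. Choose versions of the controls that do not depend on $\xi_i$ on $[0,T_i]$. Let $\xi^\dagger$ be an independent copy of $\xi_i$, and let $\dagger$ denote its substitution for $\xi_i$. The processes $w$, $W^Q$ and $M$ are unaffected by this substitution.

For $t\in(T_{i-1},T_i]$ define a symmetric function $\epsilon_t$ by
\[
\epsilon_t(x,x')=\epsilon_t(x',x)=\frac12\wedge\frac{x-R_t(x)}{R_t(x')-R_t(x)}\quad\text{if }R_t(x)<R_t(x'),
\]
and $\epsilon_t(x,x')=0$ if $R_t(x)=R_t(x')$. Put $\epsilon=\epsilon_{T_i}(\xi_i,\xi^\dagger)\one_{\{T_i\le T\}}$.

On $(T_{i-1},T_i]$ replace the treaty by
\[
\bar R_t(x)=R_t(x)+\int\epsilon_t(x,x')\big(R_t(x')-R_t(x)\big)F(dx').
\]
It lies in $[0,x]$, and by symmetry it has the same premium as $R_t$. Keep the other controls up to $T_i$. After $T_i$, mix the original controls and their $\dagger$-versions with weights $1-\epsilon$ and $\epsilon$, and average over $\xi^\dagger$. By Jensen's inequality the new controls are square integrable. By the stochastic Fubini theorem, the terminal wealth $\bar X_T$ is the average over $\xi^\dagger$ of $(1-\epsilon)X_T+\epsilon X_T^\dagger$. Concavity and symmetry give
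\[
\E U(\bar X_T)\ge\E U\big((1-\epsilon)X_T+\epsilon X_T^\dagger\big)\ge\E\big[(1-\epsilon)U(X_T)+\epsilon U(X_T^\dagger)\big]=\E U(X_T).
\]

By optimality and strict concavity, $X_T=X_T^\dagger$ on $\{\epsilon>0\}$. Taking $\QQ$-expectations given $\GG_{T_i}$ and $\xi^\dagger$, we get $X_{T_i}=X_{T_i}^\dagger$ there. This means $R_{T_i}(\xi_i)=R_{T_i}(\xi^\dagger)$, which forces $\epsilon=0$. So $\epsilon=0$ almost surely, for every $i$.

By the compensation formula, $\epsilon_t=0$ holds $F\otimes F$-a.e., for $dt\otimes d\PP$-a.e.\ point. Thus, for almost every $x$, the inequality $R_t(x)<x$ implies that $R_t(x)$ equals the $F$-essential supremum $a_t$ of $R_t$. Hence $R_t(x)=x\wedge a_t$.
\end{proof}

For the second lemma, collect the claims and the two defaults of Section 3.1 into one random measure $\mathfrak n(dt,de)$. Its $\bar\QQ$-compensator is $\mathfrak c_t(de)dt$, where $\mathfrak c_t$ has bounded total mass. Write $\tilde{\mathfrak n}$ for the compensated measure.

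\begin{lem}\label{transfer}
Let $\vs$ be a stopping time, and let $A\subset\{\vs\le T\}$ be an event known at time $\vs$. On $A$, let $(V_t)_{\vs\le t\le T}$ be a square-integrable $\bar\QQ$-martingale with $V_\vs>0$ and
\[
dV_t=f_t\,dW_t^Q+\int j_t(e)\,\tilde{\mathfrak n}(dt,de).
\]
Then on $A$ there is a square-integrable martingale $G$ of the same form with $G_\vs=V_\vs$ and $0\le G_T\le V_T^+$, whose integrands lie pointwise between $0$ and those of $V$.
\end{lem}

\begin{proof}
The equation
\[
dG_t=f_t\,dW_t^Q+\int\max\{j_t(e),-G_{t-}^+\}\,\tilde{\mathfrak n}(dt,de),\qquad G_\vs=V_\vs,
\]
has Lipschitz coefficients and hence a unique solution. Stop it at the first time $\vs_0$ at which $G\le0$. No jump takes $G$ from a nonnegative value to a negative one, so $G_{\vs_0}=0$ if $\vs_0\le T$. The integrands of the stopped process lie between $0$ and those of $V$, so it is a square-integrable martingale.

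A truncated jump lands at zero. Therefore $G$ and $V$ have the same jumps before $\vs_0$, and on that interval
\[
d(V_t-G_t)=\int\big(\max\{j_t(e),-G_{t-}\}-j_t(e)\big)\mathfrak c_t(de)\,dt\ge0 .
\]
Thus $0<G\le V$ before $\vs_0$, and $G=0$ from $\vs_0$ on.
\end{proof}

\end{document}
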